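\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Vicinity-Informed Bound for Classification under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Under covariate shift, labeled source data can suffice to learn a target classifier even when the source support misses part of the target support. Fujikawa, Akimoto, Sakuma, and Fukuchi quantified this by bounding the excess error in terms of a vicinity-informed dissimilarity measure. We give a short, self-contained proof of their theorem. The classifier we analyze reads the neighbors of a query point in order of distance and stops when one label leads by $m$ votes. Its analysis consists of one maximal inequality, Chebyshev's inequality, and an inclusion between two balls, and it evaluates the dissimilarity at a single radius. The resulting bound is also stronger than the original: it has no logarithmic factor, and it keeps improving when the transfer and self exponents fall below the smoothness exponent.
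\end{abstract}

\section{Introduction}

In transfer learning, a learner is evaluated on a target distribution $Q$ but receives much of its data from a source distribution $P$. Covariate shift \citep{shimodaira} is the case in which the two distributions share the conditional law of the label and differ only in their feature marginals $P_X$ and $Q_X$. A basic question is whether, and how quickly, source data drive the target error down to the Bayes error.

\citet{km} answered this question in terms of ratios of ball probabilities. For regression, \citet{pmw} used the target average of $1/P_X(B(x,r))$, where $B(x,r)$ is the closed ball of radius $r$ around $x$. Both quantities are infinite for small $r$ unless the source support contains the target support. To relax this requirement, \citet{fasf} allowed the center of the ball to move within a vicinity $\V(x)$ of $x$:
\begin{equation}\label{eq:delta}
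\Delta_\V(P,Q;r)=\int_\X \inf_{x'\in\V(x)}\frac{1}{P_X(B(x',r))}\,Q_X(dx).
\end{equation}
Their main theorem converts polynomial growth of $\Delta_\V$ in $1/r$ into a convergence rate for the excess error.

Their proof, which is the only earlier one we know, analyzes the $k$-nearest neighbor ($k$-NN) classifier. It divides the sample into $k$ batches and selects a nearest neighbor from each under an auxiliary vicinity distance. It then applies concentration to both the labels and the distances, and invokes a lemma of \citet{km}. Finally, it integrates $\Delta_\V$ over a range of radii, which leads to three cases and to a logarithmic loss in one of them.

\paragraph{Our approach and contributions.}
We fix the \emph{lead} needed to win the vote, and let the number of voters vary. Suppose the label probability at $x$ is at distance $g$ from $1/2$. The correct label needs on the order of $m/g$ nearby voters to build a lead of $m$, while a mistake at $x$ costs $2g$. The factors of $g$ cancel. The cost of having too few nearby voters is therefore a constant times $m$ divided by their expected number, and \eqref{eq:delta} bounds the average of this quantity directly. This observation gives the following results.
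\begin{itemize}
\item We prove the main theorem of \citet{fasf} for the full range of its parameters, without batches, an auxiliary distance, or integration over radii.
\item The same argument strengthens the theorem.
\begin{theorem}[Informal]
Under $\alpha$-H\"older smoothness and a noise condition with exponent $\beta$, if $\Delta_\V(P,Q;r)=O(r^{-\tau})$, then $n_P$ source points suffice for an excess error of order $n_P^{-(1+\beta)/(2+\beta+\tau/\alpha)}$.
\end{theorem}
The original bound has this form only when $\tau>\alpha$.
\end{itemize}
Section~\ref{sec:analyses} contains the whole proof. Appendix~\ref{sec:knn}, which the main theorem does not need, recovers the original guarantee for the $k$-NN classifier as well.

\section{Preliminaries}

\paragraph{Notations}
The feature space $(\X,\rho)$ is a compact metric space of diameter $D_\X>0$, and $B(x,r)=\{z\in\X:\rho(x,z)\le r\}$. We write $\ind\{\cdot\}$ for an indicator and $\E_Q$ for expectation over $X\sim Q_X$. The symbols $\Pr$ and $\E$ refer to the training sample. We use the conventions $1/0=\infty$ and $1/\infty=0$.

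\paragraph{Classical inequalities}
Besides Chebyshev's inequality, we use two textbook facts.
\begin{itemize}
\item \emph{Hoeffding's lemma} \citep{hoeffding}. If $Z$ takes values in $[-1,1]$, then $\E e^{sZ}\le e^{s\E Z+s^2/2}$ for every real $s$.
\item \emph{Ville's inequality} \citep{ville}. If $M_0=1,M_1,\dots,M_N$ is a nonnegative supermartingale, then $\Pr(\max_j M_j\ge u)\le 1/u$ for every $u>0$.
\end{itemize}

\subsection{Classification under Covariate-shift}
Let $P$ and $Q$ be distributions on $\X\times\{0,1\}$. The training sample consists of independent pairs $(X_i,Y_i)$, of which $n_P\ge1$ are drawn from $P$ and $n_Q\ge1$ from $Q$. The following is assumed throughout.

\begin{definition}[Covariate-shift]
There is one regression function $\eta:\X\to[0,1]$ such that, under both $P$ and $Q$, the conditional probability of $Y=1$ given $X$ equals $\eta(X)$ almost surely.
\end{definition}

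\subsection{Excess Error}
Let $h^*(x)=\ind\{\eta(x)\ge1/2\}$ be the Bayes classifier, and let $g(x)=|\eta(x)-1/2|$ be the margin at $x$.

\begin{definition}[Excess error]
For $h:\X\to\{0,1\}$, set $\mathcal{E}_Q(h)=Q(h(X)\ne Y)-Q(h^*(X)\ne Y)$.
\end{definition}

Disagreeing with $h^*$ at $x$ raises the conditional error probability by $2g(x)$. Hence every learned classifier $\hat h$ satisfies
\begin{equation}\label{eq:excess}
\E[\mathcal{E}_Q(\hat h)]=2\int_\X g(x)\Pr\bigl(\hat h(x)\ne h^*(x)\bigr)\,Q_X(dx).
\end{equation}

\subsection{Smoothness and Noise under Distribution $Q$}

\begin{definition}[$\mathrm{STN}(\alpha,\beta)$]
Let $\alpha\in(0,1]$ and $\beta>0$. We call $Q$ an $\mathrm{STN}(\alpha,\beta)$ distribution if there are $C_\alpha,C_\beta>0$ such that, for all $x,z\in\X$ and $t\ge0$,
\[
|\eta(x)-\eta(z)|\le C_\alpha\rho(x,z)^\alpha
\qquad\text{and}\qquad
Q_X(0<g(X)\le t)\le C_\beta t^\beta .
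\]
\end{definition}

We use the second condition, Tsybakov's noise condition, through two consequences. For $t>0$,
\begin{align}
\E_Q[g(X)\ind\{g(X)\le t\}]&\le C_\beta t^{1+\beta},\label{eq:hard}\\
\E_Q[g(X)e^{-g(X)/t}]&\le C_\beta\Gamma(2+\beta)\,t^{1+\beta}.\label{eq:soft}
\end{align}
The first is immediate. The second follows from the first by writing $e^{-g/t}=\int_0^\infty\ind\{g\le tu\}e^{-u}\,du$.

\section{Main Result}\label{sec:main}

We recall the remaining definitions of \citet{fasf}, state our bound, and check that it contains theirs.

\paragraph{Vicinity set}
The vicinity appearing in \eqref{eq:delta} is
\[
\V(x)=\{x'\in\X:2C_\alpha\rho(x,x')^\alpha<g(x)\}\cup\{x\}.
\]

\paragraph{Transfer and self exponents}
Two exponents record how fast the dissimilarity grows as the radius shrinks.

\begin{definition}\label{def:exponents}
The pair $(P,Q)$ has $\Delta_\V$-transfer-exponent $\tau$, and $Q$ has $\Delta_\V$-self-exponent $\psi$, if for some $C_0\ge1$ and all $0<r\le D_\X$ we have, respectively,
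\[
\Delta_\V(P,Q;r)\le C_0(D_\X/r)^\tau
\qquad\text{and}\qquad
\Delta_\V(Q,Q;r)\le C_0(D_\X/r)^\psi .
\]
An infinite exponent imposes no condition.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1]$, $\beta>0$, and $\tau,\psi\in(0,\infty]$. Assume that $Q$ is $\mathrm{STN}(\alpha,\beta)$ with $\Delta_\V$-self-exponent $\psi$, and that $(P,Q)$ has $\Delta_\V$-transfer-exponent $\tau$. There is an algorithm whose output $\hat h$ satisfies, for all $n_P,n_Q\ge1$,
\begin{equation}\label{eq:main}
\E[\mathcal{E}_Q(\hat h)]\le C\Bigl(n_P^{\frac{1+\beta}{2+\beta+\tau/\alpha}}+n_Q^{\frac{1+\beta}{2+\beta+\psi/\alpha}}\Bigr)^{-1}.
\end{equation}
The algorithm needs only the sample and the values of $n_P,n_Q,\alpha,\beta,\tau,\psi$. The constant $C$ depends only on $\beta$, $C_\beta$, $C_\alpha D_\X^\alpha$, and $C_0$.
\end{theorem}

\paragraph{Comparison with \citet{fasf}.}
Under the same hypotheses, their main theorem asserts the existence of an algorithm with
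\begin{equation}\label{eq:old}
\E[\mathcal{E}_Q(\hat h)]\le C L\Bigl(n_P^{\frac{1+\beta}{2+\beta+\max\{1,\tau/\alpha\}}}+n_Q^{\frac{1+\beta}{2+\beta+\max\{1,\psi/\alpha\}}}\Bigr)^{-1},
\end{equation}
where $L=\log(n_P+n_Q)$ if $\alpha\in\{\tau,\psi\}$ and $L=1$ otherwise. The two bounds are related as follows.
\begin{enumerate}
\item Each exponent in \eqref{eq:main} is at least its counterpart in \eqref{eq:old}, and $L\ge\log2$. Thus Theorem~\ref{thm:main} implies their theorem in every case.
\item If $\tau$ or $\psi$ equals $\alpha$, the logarithm is removed.
\item If $\tau<\alpha$ or $\psi<\alpha$, the exponent of the corresponding sample size is strictly larger.
\end{enumerate}

\paragraph{Example}
We revisit an example from their paper. On $\X=[-1,1]$, let $Q_X$ be uniform, let $P_X$ be uniform on $[-\frac78,\frac78]$, and let $\eta(x)=(1+x)/2$. Then $\alpha=\beta=1$ and $C_\alpha=1/2$. The vicinity $\V(x)$ contains $3x/4$, and both marginals give $B(3x/4,r)$ mass at least $r/2$ for $r\le2$. So we may take $\tau=\psi=1$. Theorem~\ref{thm:main} gives the rate $(\sqrt{n_P}+\sqrt{n_Q})^{-1}$, whereas \eqref{eq:old} has an extra factor of $\log(n_P+n_Q)$.

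\section{Analyses}\label{sec:analyses}

The classifier applies the sequential test of \citet{wald} for the bias of a coin to the labels of the neighbors; see also \citet{noh}. Fix an integer $m\ge1$. Given a query $x$, sort the pooled sample by increasing distance from $x$, breaking ties by index, and read the labels $Y_{(1)},Y_{(2)},\dots$ in that order. As soon as one label has appeared $m$ more times than the other, return it as $\hat h_m(x)$. If the sample runs out first, return $0$.

\begin{theorem}\label{thm:lead}
If $Q$ is $\mathrm{STN}(\alpha,\beta)$, then for every integer $m\ge1$ and every $r>0$,
\begin{multline}\label{eq:lead}
\E[\mathcal{E}_Q(\hat h_m)]\le 2C_\beta(4C_\alpha r^\alpha)^{1+\beta}+2C_\beta\Gamma(2+\beta)\Bigl(\frac2m\Bigr)^{1+\beta}\\
+32m\min\Bigl\{\frac{\Delta_\V(P,Q;r)}{n_P},\frac{\Delta_\V(Q,Q;r)}{n_Q}\Bigr\}.
\end{multline}
\end{theorem}

The proof attaches to each $x$ a ball centered at $x$, together with the expected number of training inputs in that ball:
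\[
U(x)=\bigl\{z\in\X:C_\alpha\rho(x,z)^\alpha\le\tfrac34g(x)\bigr\},
\qquad
\lambda(x)=n_PP_X(U(x))+n_QQ_X(U(x)).
\]
We first bound the probability of a mistake in terms of $1/\lambda$, and then bound the average of $1/\lambda$ in terms of $\Delta_\V$.

\subsection{Bounding the Error at a Point}

\begin{lemma}\label{lem:point}
If $g(x)>0$, then
\[
\Pr\bigl(\hat h_m(x)\ne h^*(x)\bigr)\le e^{-mg(x)/2}+\frac{16m}{g(x)\lambda(x)}.
\]
\end{lemma}

\begin{proof}
Write $\mu=g(x)/2$ and $\lambda=\lambda(x)$, and let $N$ be the number of training inputs in $U(x)$. Put $\sigma_i=1$ if $Y_{(i)}=h^*(x)$ and $\sigma_i=-1$ otherwise. The prediction is correct if the walk $S_j=\sigma_1+\dots+\sigma_j$ reaches $m$ before it reaches $-m$.

Condition on all training inputs. This fixes $N$ and the ordering, and the $\sigma_i$ are independent. The first $N$ neighbors lie in $U(x)$, where $\eta$ differs from $\eta(x)$ by at most $\frac34g(x)$. For $i\le N$ we therefore have $\Pr(\sigma_i=1)\ge\frac12+\frac14g(x)$, that is, $\E\sigma_i\ge\mu$. By Hoeffding's lemma,
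\begin{equation}\label{eq:mgf}
\E e^{-\mu\sigma_i}\le e^{-\mu^2/2}\qquad(i\le N).
\end{equation}
So $\exp(j\mu^2/2-\mu S_j)$, for $0\le j\le N$, is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-e^{-\mu m}$,
\begin{equation}\label{eq:line}
S_j>j\mu/2-m\qquad\text{for all }j\le N.
\end{equation}
On this event the walk stays above $-m$ through time $N$. If also $N\ge4m/\mu$, then $S_N>m$, and the prediction is correct. Averaging over the inputs gives
\[
\Pr\bigl(\hat h_m(x)\ne h^*(x)\bigr)\le e^{-\mu m}+\Pr(N<4m/\mu).
\]
The lemma follows by taking $t=4m/\mu$ in the estimate
\begin{equation}\label{eq:count}
\Pr(N<t)\le2t/\lambda\qquad(t\ge2).
\end{equation}
To prove \eqref{eq:count}, we may assume $\lambda>2t$. As a sum of independent indicators with mean $\lambda$, the count $N$ has variance at most $\lambda$. Chebyshev's inequality then gives $\Pr(N<t)\le\Pr(N<\lambda/2)\le4/\lambda\le2t/\lambda$.
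\end{proof}

\subsection{Bounding the Inverse Count by the Dissimilarity Measure}

\begin{lemma}\label{lem:ball}
For every $r>0$,
\[
\E_Q\Bigl[\frac{\ind\{g(X)\ge4C_\alpha r^\alpha\}}{\lambda(X)}\Bigr]
\le\min\Bigl\{\frac{\Delta_\V(P,Q;r)}{n_P},\frac{\Delta_\V(Q,Q;r)}{n_Q}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Suppose $g(x)\ge4C_\alpha r^\alpha$, and let $x'\in\V(x)$ and $z\in B(x',r)$. Since $\alpha\le1$, the function $\rho^\alpha$ obeys the triangle inequality, so
\[
C_\alpha\rho(x,z)^\alpha\le C_\alpha\rho(x,x')^\alpha+C_\alpha r^\alpha\le\tfrac12g(x)+\tfrac14g(x).
\]
Thus $B(x',r)\subseteq U(x)$ for every $x'\in\V(x)$, and
\[
\frac1{\lambda(x)}\le\frac1{n_P}\inf_{x'\in\V(x)}\frac1{P_X(B(x',r))}.
\]
The same inequality holds with $n_Q$ and $Q_X$ in place of $n_P$ and $P_X$. Integrating both over such $x$ against $Q_X$ proves the lemma.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lead} and~\ref{thm:main}}

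\begin{proof}[Proof of Theorem~\ref{thm:lead}]
In \eqref{eq:excess}, bound the probability by $1$ where $g(x)<4C_\alpha r^\alpha$, and by Lemma~\ref{lem:point} elsewhere. Suppressing the argument $X$, we obtain
\[
\E[\mathcal{E}_Q(\hat h_m)]\le2\E_Q[g\ind\{g<4C_\alpha r^\alpha\}]+2\E_Q[ge^{-mg/2}]+32m\,\E_Q\Bigl[\frac{\ind\{g\ge4C_\alpha r^\alpha\}}{\lambda}\Bigr].
\]
Apply \eqref{eq:hard}, \eqref{eq:soft}, and Lemma~\ref{lem:ball} to the three terms in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\hat h=\hat h_m$, where
\[
a=\max\Bigl\{n_P^{\frac1{2+\beta+\tau/\alpha}},\,n_Q^{\frac1{2+\beta+\psi/\alpha}}\Bigr\}\ge1,
\qquad m=\lceil a\rceil,
\qquad r=D_\X a^{-1/\alpha}.
\]
The sum in \eqref{eq:main} is at most $2a^{1+\beta}$, so it suffices to bound the expected excess error by a constant times $a^{-(1+\beta)}$. This is trivial if $a=1$, so let $a>1$.

The first two terms of \eqref{eq:lead} have the required order, because $r^\alpha=D_\X^\alpha/a$ and $m\ge a$. For the third, suppose the source term attains the maximum defining $a$. Then $\tau<\infty$ and $n_P=a^{2+\beta+\tau/\alpha}$, so
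\[
\frac{m\,\Delta_\V(P,Q;r)}{n_P}\le\frac{2a\cdot C_0a^{\tau/\alpha}}{a^{2+\beta+\tau/\alpha}}=2C_0a^{-(1+\beta)}.
\]
If the target term attains the maximum, the same line applies with $(Q,n_Q,\psi)$ in place of $(P,n_P,\tau)$.
\end{proof}

\section{Related Work}

The vicinity set, the measure $\Delta_\V$, its exponents, and the bound \eqref{eq:old} are due to \citet{fasf}. The triangle inequality in Lemma~\ref{lem:ball}, which spends half of the margin on moving within the vicinity, also appears in their proof. They build on the $k$-NN analysis of \citet{km} and on the integrated inverse ball probability of \citet{pmw}. Related averaged discrepancies have been studied for classification trees by \citet{gk} and for ensembles of random partitions by \citet{co}.

Several ingredients of our argument come from the literature on nearest neighbors without distribution shift. \citet{cd} analyze $k$-NN one query at a time and attribute a mistake to a small margin, to too few points in a ball, or to unlucky labels. We use the same decomposition. \citet{noh} use the sequential probability ratio test to decide how many neighbors to acquire, including stopping on the difference of the class counts, so we claim no novelty for the stopping rule. \citet{bdfm} stop at the first $j$ at which the lead exceeds a threshold of order $\sqrt{j\log n}$, where $n$ is the sample size. Their rule needs no distributional parameters, and their pointwise guarantees carry logarithmic factors.

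The estimate \eqref{eq:line} is a classical line-crossing inequality; \citet{howard} give a systematic account of such bounds. What we add is the observation that a constant threshold makes the required number of neighbors inversely proportional to the cost of a mistake. This cancellation reduces the theorem to a single value of the dissimilarity and yields the sharper rate.

\section{Conclusion}

A vote that ends at a fixed lead attains the vicinity-informed bound of \citet{fasf}, and two short lemmas suffice to prove it. The proof treats the cases $\tau<\alpha$, $\tau=\alpha$, and $\tau>\alpha$ alike. It shows that neither the logarithm nor the truncation of the exponents in \eqref{eq:old} is necessary.

\paragraph{Limitations}
Like the original choice of $k$, our choice of $m$ depends on $\alpha$, $\beta$, $\tau$, and $\psi$. We do not address adaptation to these parameters or lower bounds. The improved rate \eqref{eq:main} is proved for $\hat h_m$ only.

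\appendix

\section{Proof for the $k$-NN Classifier}\label{sec:knn}

\citet{fasf} obtain \eqref{eq:old} through the following statement about the majority vote $\hat h^{\mathrm{NN}}_k$ of the $k$ nearest neighbors. It also follows from the estimates of Section~\ref{sec:analyses}. If $k>n_P+n_Q$, the classifier may be defined arbitrarily.

\begin{proposition}
Let $b_P=n_P^{1/(2+\beta+\max\{1,\tau/\alpha\})}$, $b_Q=n_Q^{1/(2+\beta+\max\{1,\psi/\alpha\})}$, and $k=\lfloor(b_P+b_Q)^2\rfloor$. Under the hypotheses of Theorem~\ref{thm:main}, the classifier $\hat h^{\mathrm{NN}}_k$ satisfies \eqref{eq:old}.
\end{proposition}

\begin{proof}
Put $b=\max\{b_P,b_Q\}$, so that $k\ge4$ and $b^2\le k\le4b^2$. We need a bound of order $Lb^{-(1+\beta)}$, which is trivial if $b=1$. We treat the case $b=b_P>1$, as the case $b=b_Q>1$ is identical. Let $\gamma=\tau/\alpha$, which is then finite.

Fix $x$ with $g=g(x)>0$ and use the notation from the proof of Lemma~\ref{lem:point}. Given inputs with $N\ge k$, a mistake requires $S_k\le0$. By \eqref{eq:mgf} and Markov's inequality, this has probability at most $e^{-kg^2/8}\le e^{2-bg}$, where we used $u^2/8\ge u-2$ with $u=bg$. Together with \eqref{eq:count}, this gives
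\[
\Pr\bigl(\hat h^{\mathrm{NN}}_k(x)\ne h^*(x)\bigr)\le e^{2-bg}+\frac{2k}{\lambda}\ind\{g>2/b\}.
\]
The indicator may be inserted because the first term is at least $1$ when $g\le2/b$.

By \eqref{eq:soft}, the first term contributes $O(b^{-(1+\beta)})$ to \eqref{eq:excess}. For the second, use
\[
g\ind\{g>2/b\}\le2\int_{1/b}^1\ind\{g\ge t\}\,dt,
\]
and apply Lemma~\ref{lem:ball} with $4C_\alpha r^\alpha=t$. We have $\Delta_\V(P,Q;r)=O(t^{-\gamma})$ for $0<t\le1$: this is Definition~\ref{def:exponents} when $r\le D_\X$, and the dissimilarity equals $1$ when $r>D_\X$. The second contribution is thus at most a constant times
\[
\frac{b^2}{n_P}\int_{1/b}^1t^{-\gamma}\,dt=b^{-\beta-\max\{1,\gamma\}}\int_{1/b}^1t^{-\gamma}\,dt.
\]
The integral is $O(b^{\max\{1,\gamma\}-1})$ if $\gamma\ne1$, and it equals $\log b\le\log(n_P+n_Q)$ if $\gamma=1$. In both cases the contribution is $O(Lb^{-(1+\beta)})$.
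\end{proof}

\end{document}
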